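# Optimal designs for additive Kriging in the plane: From one axis design to two

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the designs minimising the IMSE of Kriging with the additive Brownian kernel on the unit square, with no restriction on the position of the points. The Kriging variance is identified with an effective resistance, and a sharp inequality is proved for the mean resistance of a metric graph. It follows that every $n$-point design has IMSE at least $2/(3n+4)$, whereas axis designs achieve $2/(3n+1)$ for odd $n$. Yet axis designs are never optimal for $n\ge4$. For large $n$, every optimal design is Kriging-equivalent to two interlaced axis designs, and the minimum is $4/(6n+5)+O(n^{-3})$. The best midpoint Latin hypercubes asymptotically lose a factor $11/8$. The asymptotic optimality of axis designs extends to exponential kernels, and fails in every dimension $d\ge3$.

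## 1 Introduction

The values of an additive function at three corners of an axis-parallel rectangle determine its value at the fourth. Ginsbourger, Durrande and Roustant [8] examined what this implies for Kriging. They called two designs *Kriging-equivalent* when they give the same Kriging mean and variance, and they advocated *axis designs*. Given levels $x_1<\dots<x_a$ and $y_1<\dots<y_b$, an axis design consists of the $n=a+b-1$ points of one row and one column of the grid, from which the whole grid is recovered. For a Matérn 5/2 kernel and up to 9 points, they found by enumeration that it beats every midpoint Latin hypercube (LHS), except when $n=3$.

Unless stated otherwise, we consider the random field
$$Z(x,y)=\beta+Z_1(x)+Z_2(y),\qquad (x,y)\in[0,1]^2,$$
where $Z_1,Z_2$ are independent standard Brownian motions and $\beta$ is an unknown constant. The Integrated Mean Squared Error (IMSE) of a design is the integral of its ordinary Kriging variance. Call the levels $x_j=(3j-2)/(3a-1)$, $1\le j\le a$, *regular*. The classical univariate computation (see [15], and Example 1 below) gives the following.

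**Proposition 1.** *An axis design has IMSE at least $\frac1{6a-2}+\frac1{6b-2}$, with equality for regular levels. This is at least $\frac{2}{3n+1}$, with equality when $a=b$.*

An axis design amounts to sampling $Z_1$ and $Z_2$ separately. How many runs can be saved by an arbitrary design, whose observations may leave the two components confounded? We show that the answer is asymptotically half a run, and we identify the designs that save it.

To our knowledge, earlier work does not even give the leading constant of the optimal IMSE. Results on additive fields [12] and on optimal sampling [11] concern the order of the error. The Karhunen–Loève lower bound is asymptotic to $4/(\pi^2n)$, a factor $\pi^2/6$ below Proposition 1. For other bivariate kernels, IMSE-optimality has been proved among grids [5], while unrestricted optima have been explored numerically [6].

Variances have long been read as resistances in the theory of block designs [3], and more recently for fields indexed by networks [1]. The closest extremal problem is that of Johnson and Walters [9], who study the least mean resistance of a graph with unit edges. Two of their devices appear below: writing a mean resistance as a sum of variances of currents, and adding a root. Here the edge lengths are free, and the problem turns out to have a sharp answer.

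Section 2 turns a design into a network, and Section 3 proves the inequality on which the lower bounds rest. Optimal designs are characterised in Section 4. Section 5 treats Latin hypercubes, other kernels and higher dimensions.

## 2 Additive Kriging and electrical networks

### 2.1 Currents on a metric graph

We recall standard material [4, 13]. Let $\Gamma$ be a finite connected metric graph with oriented edges of lengths $\ell_e$ and total length $L$. Loops and multiple edges are allowed. An edge is *pendant* if it has an end of degree one, called its *tip*. A bar denotes an average over $\Gamma$.

A path $\gamma$ has a signed indicator $1_\gamma\in L^2(\Gamma)$. The closed paths span a space $\mathcal C$, whose dimension $g$ is the *genus*. Let $P$ be the orthogonal projector onto $\mathcal C$. Its kernel $P(z,z')$ is symmetric and constant on pairs of edges. Fix a vertex $o$, and set $\psi_x=(I-P)1_\gamma$ for any path $\gamma$ from $o$ to $x$. Then $\psi_y-\psi_x$ is the unit current from $x$ to $y$, and
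$$R(x,y)=\|\psi_x-\psi_y\|^2$$
is the effective resistance. If $\varphi$ is Lipschitz on $\Gamma$, then $\varphi'\perp\mathcal C$, so
$$\varphi(y)-\varphi(x)=\langle\varphi',\psi_y-\psi_x\rangle.\tag{1}$$

Put $\rho(z)=P(z,z)$, so that $\int_\Gamma\rho=g$ (Foster's identity). On an edge $e$, put $s_e=1/\rho$, $p_e=\rho\ell_e$ and $q_e=1-p_e$. The resistance between the ends of $e$ is $\|(I-P)1_e\|^2=\ell_eq_e$. Finally, let
$$\tau=\int_\Gamma\|\psi_x-\bar\psi\|^2dx=\frac1{2L}\iint R(x,y)\,dx\,dy.$$

### 2.2 The network of a design

**Definition 1.** The *network* of a design $X=\{(x^{(j)},y^{(j)})\}_{j\le n}$ is obtained from two copies $W_1,W_2$ of $[0,1]$, called *wires*, by gluing $x^{(j)}\in W_1$ to $y^{(j)}\in W_2$ for every $j$. The classes of glued points are the *nodes*, and their number is $V$. The segments between consecutive levels of a wire are the *inner edges*.

Both wires visit every node, so no inner edge is a bridge. The other edges are pendant, and their number $N$ is at most 4. With $a$ and $b$ distinct levels, there are $a+b-2$ inner edges. The design points are the $n$ edges of a bipartite graph on the levels, which has $V$ components. Hence
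$$g=a+b-1-V\le n-1 .$$
By the rectangle identity, the points belonging to one node are Kriging-equivalent to an axis design on the levels of that node.

**Proposition 2.** *The Kriging variance at $(x,y)$ is the resistance between $x\in W_1$ and $y\in W_2$.*

*Proof.* Consider the white noise equal to $dZ_1$ on $W_1$ and to $-dZ_2$ on $W_2$. Then $Z(x,y)-Z(x^{(1)},y^{(1)})$ is its integral along the path $\gamma$ that follows $W_2$ from $y$ to $y^{(1)}$, and then $W_1$ from $x^{(1)}$ to $x$. For design points these paths are closed. They span $\mathcal C$, because the first gluing produces a tree and each further gluing closes one of them. The Kriging variance is therefore the squared distance from $1_\gamma$ to $\mathcal C$. ∎

Resistances are continuous in the edge lengths, including at zero. So the IMSE is continuous on $[0,1]^{2n}$, and optimal designs exist.

It is convenient to dilate the wires to a common length $\Lambda=L/2$. For a scalar or Hilbert-valued $f$ on $\Gamma$, with averages $\bar f_i$ over $W_i$, we have
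$$B(f):=\frac1\Lambda\int_{W_1}\!\int_{W_2}\|f(x)-f(y)\|^2\,dy\,dx=\int_\Gamma\|f-\bar f\|^2+\frac\Lambda2\|\bar f_1-\bar f_2\|^2.\tag{2}$$
We set $M=B(\psi)=\Lambda^2\,\mathrm{IMSE}$. Let $\mathcal F$ be the space of continuous functions that are affine on inner edges and constant on pendant edges.

**Proposition 3.** *Let $\varphi_1,\dots,\varphi_{V-1}\in\mathcal F$ have orthonormal derivatives, and let $\widehat M=\sum_kB(\varphi_k)$. Then*
$$M=\tau+\frac\Lambda2\|\bar\psi_1-\bar\psi_2\|^2\ \ge\ \tau+\frac1{12L}\sum_e\ell_e^3,\tag{3}$$
$$M=\sum_{\rm inner}\frac{\ell_e^2}6+\sum_{\rm pendant}\frac{\ell_e^2}2+\widehat M.\tag{4}$$

*Proof.* The equality in (3) is (2). The function $\bar\psi_1-\bar\psi_2$ has slope $\pm1/\Lambda$ on each edge, so its squared norm is at least $\sum_e\ell_e^3/(12\Lambda^2)$.

For (4), let $o$ be a node. Let $x\mapsto\widehat\psi_x$ agree with $\psi$ at the nodes, and be affine on inner edges and constant on pendant ones. Suppose $x$ lies at distance $t$ from the start of an inner edge $e$. Then $\psi_x-\widehat\psi_x=1_{[0,t]}-(t/\ell_e)1_e$, with squared norm $t(\ell_e-t)/\ell_e$. On a pendant edge, $\psi_x-\widehat\psi_x$ is the signed indicator of the segment from the node to $x$.

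These differences are orthogonal for distinct edges. They are also orthogonal to $\{\varphi':\varphi\in\mathcal F\}$, which contains every $\widehat\psi_x$. By (1), $\|\widehat\psi_x-\widehat\psi_y\|^2=\sum_k(\varphi_k(x)-\varphi_k(y))^2$. Integration gives (4). ∎

*Example 1 (One node).* An axis design has $V=1$, so $\widehat M=0$. Proposition 1 follows from (4) and the Cauchy–Schwarz inequality.

*Example 2 (Two nodes).* Let $V=2$, and let $w\in\mathcal F$ equal $\pm\frac12$ at the nodes. Let $h$ be the total length of the loops and pendant edges, and let $C=\sum1/\ell_e$ over the other edges. Then $\|w'\|^2=C$ and $\int w^2=(\Lambda+h)/6$. With $w_i=\int_{W_i}w$, we get
$$6\widehat M=\frac{\Lambda+h-12w_1w_2/\Lambda}{C},\qquad |w_i|\le\frac h2.\tag{5}$$

## 3 A sharp inequality for the mean resistance

In this section $\Gamma$ is any metric graph whose only bridges are $N$ pendant edges.

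### 3.1 Dipole potentials

For $z$ interior to an edge, let $u_z(y)=\psi_y(z)$, up to an additive constant. This function has a unit jump at $z$, is continuous elsewhere, and has derivative $-P(z,\cdot)\in\mathcal C$. Define
$$r(z)=\|\psi_z-\bar\psi\|^2,\qquad v(z)=\int_\Gamma(u_z-\bar u_z)^2,\qquad H=r+v.$$
By Fubini's theorem $\int v=\int r=\tau$, so
$$\int_\Gamma H=2\tau.\tag{6}$$

Suppose that the edge of $z$ is not a bridge, and write $\rho=\rho(z)$ and $s=1/\rho$. On the graph cut at $z$, $u_z$ is harmonic except at the two new ends, and it carries a current $\rho$ from one to the other. We normalise its values there to $0$ and $1$, so that its range is $[0,1]$. Conservation of current gives
$$\sum_{y:\,u_z(y)=t}|u_z'(y)|=\rho$$
for all but finitely many $t\in(0,1)$. Let $\chi(t)\ge1$ be the number of terms in this sum, and let $\omega$ be the image of the length measure under $u_z$. By a change of variables, for Lipschitz $F$,
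$$|u_z'|\le\rho,\qquad \omega(dt)\ge s\chi(t)\,dt,\qquad \|(F\circ u_z)'\|^2=\rho\int_0^1F'^2.\tag{7}$$

### 3.2 A pointwise bound and its integral

Set $\tilde\rho=\rho+1/L$ on non-pendant edges, and $\tilde\rho=1/(3\ell_e)+1/L$ on pendant edges. Thus $\int\tilde\rho=g+1+N/3$.

**Proposition 4.** *(i) If $z$ lies on a non-pendant edge, there is $t_0\in\mathbb R$ such that*
$$H(z)\ge\frac1{3\tilde\rho(z)}+\int_{[0,1]}\big(|t-t_0|-s/L\big)_+^2\,\big(\omega(dt)-s\,dt\big).\tag{8}$$
*(ii) On a pendant edge, $H$ is constant and at least $1/(3\tilde\rho)$.*

*Proof.* (i) Put $\nu=\omega/L$ and $\varepsilon=s/L$. By (7), $\nu(dt)\ge\varepsilon\,dt$, so $\varepsilon\le1$. Let
$$F(t)=s\int(\min(t,t')-tt')\,\nu(dt').$$
Since $F(0)=F(1)=0$, the function $\varphi=F\circ u_z$ is continuous on $\Gamma$ and vanishes at $z$. By (1) and (7),
$$r(z)\ge2\bar\varphi-\|\varphi'\|^2=s\iint(\min(t,t')-tt')\,\nu(dt)\,\nu(dt').\tag{9}$$

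The quantile function $Q$ of $\nu$ is Lipschitz, with $Q(0)=0$, $Q(1)=1$ and $0\le Q'\le1/\varepsilon$. Let $m=\int Q$. Then (9) gives
$$\frac{H(z)}s\ge\Phi:=m(1-m)-\int_0^1(2y-1)Q(y)\,dy+\frac1\varepsilon\int_0^1(Q-m)^2 .$$
If $\varepsilon=1$, then $Q(y)=y$ and $\Phi=1/6$, which proves (8). Otherwise put $\delta=\frac12-m$ and
$$Y(y)=Q(y)-m-\varepsilon(y-\tfrac12)+\varepsilon\delta .$$
Expanding the square shows that
$$\Phi=\frac14-\frac\varepsilon{12}-(1+\varepsilon)\delta^2+\frac1\varepsilon\int Y^2.$$
The values of $Y$ at $1$ and $0$ are $(1+\varepsilon)\delta\pm(1-\varepsilon)/2$, so
$$\int Y^2Y'=(1-\varepsilon)\Big[\frac{(1-\varepsilon)^2}{12}+(1+\varepsilon)^2\delta^2\Big].$$
Now multiply the identity $1-\varepsilon^2=\varepsilon Y'+(1-\varepsilon Q')$ by $Y^2$, integrate, and substitute into $\Phi$. The terms in $\delta$ cancel, leaving
$$\Phi=\frac1{3(1+\varepsilon)}+\frac1{\varepsilon(1-\varepsilon^2)}\int Y^2(1-\varepsilon Q').$$
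We have $s/(1+\varepsilon)=1/\tilde\rho$. The image of the measure $L(1-\varepsilon Q')\,dy$ under $Q$ is $\omega(dt)-s\,dt$. Finally, $|Y|\ge|Q-t_0|-\varepsilon$ for $t_0=m-\varepsilon\delta$. This proves (8).

(ii) Let the edge have length $\ell$, and let $z$ be at distance $t$ from its tip. Then $v(z)=t-t^2/L$. Outside the edge, $\psi_z-\bar\psi$ does not depend on $t$. At distance $y$ from the tip, its modulus is $y/L$ for $y<t$ and $1-y/L$ for $y>t$. Hence $H(z)$ is a nonnegative constant plus
$$\int_0^\ell(1-y/L)^2dy=\ell\Big(1-\xi+\frac{\xi^2}3\Big)\ge\frac{\ell}{1+3\xi}=\frac1{3\tilde\rho},\qquad\xi=\frac\ell L .$$
The inequality holds because $2-\frac83\xi+\xi^2>0$. ∎

**Corollary 1.** *We have*
$$\boxed{\ \tau\ge\frac{L^2}{6(g+1)+2N}\ }$$

*Proof.* By (6), Proposition 4 and Cauchy–Schwarz, $6\tau\ge\int1/\tilde\rho\ge L^2/\int\tilde\rho$. ∎

*Remark 1.* The number $\tau$ is the sum of the reciprocals of the nonzero Laplacian eigenvalues of $\Gamma$. Baker and Rumely [4] note that the length alone gives no positive lower bound for it. Corollary 1 is an equality for the equilateral "pumpkin", made of $g+1$ edges of length $\ell$ between two vertices: its eigenvalues $(k\pi/\ell)^2$ have multiplicity $g+1$. Pumpkins are also known to be extremal for certain bounds on the spectral gap [10].

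## 4 IMSE-optimal designs: Lower bound and characterisation

### 4.1 Axis designs and interlaced designs

**Corollary 2.** *Every $n$-point design satisfies*
$$\boxed{\ \mathrm{IMSE}\ge\frac2{3n+4}\ }$$

*Proof.* Apply (3) and Corollary 1 with $L=2$, $g\le n-1$ and $N\le4$. ∎

Thus, for odd $n$, no design with $n-1$ points beats the best $n$-point axis design. A design with $n$ points can beat it.

**Definition 2.** A design is *interlaced* if it has two nodes and, along each wire, the levels belong to them alternately. For $n\ge2$, take regular levels with $a+b=n+2$ and $|a-b|\le1$. We denote by $X_n^*$ the union of an axis design on the odd-numbered levels and an axis design on the even-numbered levels. It has $n$ points and is interlaced.

**Proposition 5.** *We have $\mathrm{IMSE}(X_n^*)=\frac4{6n+5}+O(n^{-3})$. For every $n\ge4$, $\mathrm{IMSE}(X_n^*)<\frac2{3n+1}$, so that no axis design is optimal.*

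*Proof.* Take $\Lambda=1$. Put $A_1=3a-1$, $A_2=3b-1$ and $m=A_1+A_2=3n+4$. In Example 2,
$$h=\frac2{A_1}+\frac2{A_2}\le\frac{8m}{m^2-9},\qquad 6C=\frac23\sum_iA_i(A_i-2)\ge\frac{m(m-4)}3,$$
and $0\le w_1w_2=O(n^{-2})$. By (4) and (5),
$$\mathrm{IMSE}(X_n^*)=\frac h4+\widehat M\le\frac{2m}{m^2-9}+\frac{3(m^2+8m-9)}{m(m-4)(m^2-9)},$$
with equality up to $O(n^{-3})$. The right side is $2/m+3/m^2+O(m^{-3})$, which gives the expansion. It is less than $2/(m-3)$ when $m^2-16m+9>0$, which holds for $n\ge4$. ∎

### 4.2 Characterisation of the optimum

**Proposition 6 (Main result).** *For all sufficiently large $n$, every IMSE-optimal $n$-point design is interlaced. Its numbers of levels satisfy $a+b=n+2$ and $|a-b|\le1$, and the levels of each coordinate are equally spaced. Moreover,*
$$\boxed{\ \min_X\mathrm{IMSE}(X)=\mathrm{IMSE}(X_n^*)+o(n^{-3})=\frac4{6n+5}+O(n^{-3})\ }$$

*Proof.* Consider a sequence of optimal designs, dilated so that $L=n+\frac43$. All estimates are uniform over the edges. Proposition 5 gives
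$$6M\le L+\tfrac12+o(1).\tag{10}$$
By (6), $6\tau=L+S$, where
$$S=\int\Big(3H-\frac1{\tilde\rho}\Big)+\int\frac{(1-\tilde\rho)^2}{\tilde\rho}+(n-1-g)+\frac{4-N}3 .$$
Both integrands and the last two terms are nonnegative. By (3) and (10),
$$S+\frac1{2L}\sum_e\ell_e^3\le\frac12+o(1),\qquad\|\bar\psi_1-\bar\psi_2\|^2=O(1/n).\tag{11}$$

*Step 1: pendant edges.* A pendant edge of length $\ell\le1$ contributes $3(\ell-\frac13)^2+O(1/n)$ to the second integral in $S$. A missing pendant edge contributes $\frac13$ to the last term, which is the same formula with $\ell=0$. A pendant edge of length $\ell>1$ contributes at least $\ell/2$. So the pendant lengths are bounded. Since $6(\frac13-\frac1{30})^2>\frac12$, among any two of the four wire ends, one carries a pendant edge longer than $\frac1{30}$.

*Step 2: inner edges.* Fix $\eta\in(0,\frac12]$, and call an inner edge *$\eta$-bad* if $|s_e-1|>\eta$ or $q_e>\eta$. We claim that, for large $n$,
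$$\sum_{e\ \eta\text{-bad}}(\ell_e+p_e)\le K_\eta S,\tag{12}$$
with $K_\eta$ independent of $n$.

If $|s_e-1|>\eta$, then $\tilde\rho$ is bounded away from 1. So $(1-\tilde\rho)^2/\tilde\rho$ is at least a constant multiple of $1+\rho$, as required.

Otherwise $\frac12\le s_e\le\frac32$ and $q_e>\eta$. It then suffices to bound the integral in (8) from below by a positive constant, for all $z\in e$. The values of $u_z$ at the two end nodes of $e$ delimit an interval $J$ of length $q_e$. The wire not containing $e$ visits both nodes, so it crosses almost every level $t\in J$. If $\chi(t)=1$, that wire crosses $t$ exactly once, and the wire containing $e$ passes $t$ only by its jump at $z$. Each wire then has its two ends on opposite sides of $t$.

Suppose that $\chi=1$ on a subset of $J$ of measure at least $\eta/2$. Then the values of $u_z$ at two of the wire ends exceed its values at the other two by at least $\eta/2$. As $u_z$ is constant on pendant edges, Step 1 shows that $\omega$ has two atoms of mass at least $\frac1{30}$ at distance at least $\eta/2$. In the opposite case, (7) gives $\omega(dt)-s\,dt\ge\frac12dt$ on a set of measure $\eta/2$. Since $s/L\to0$, the integral in (8) is bounded below in both cases. This proves (12).

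*Step 3: $S$ tends to zero.* By (11) and (12), the $\eta$-bad edges have bounded total length. The other inner edges have length $s_e(1-q_e)\ge(1-\eta)^2$. As $\eta$ is arbitrary, $\sum\ell_e^3\ge(1-o(1))L$. Then (11) gives $S=o(1)$.

Consequently $g=n-1$ and $N=4$. On each pendant edge, the length and the constant value of $H$ are both $\frac13+o(1)$.

Now let $\eta\to0$ slowly in (12). The inner edges split into *long* edges, with $\ell_e=1+o(1)$ and $q_e=o(1)$, and *short* edges, with $\sum_{\rm short}p_e=o(1)$. On a cycle of length $l$ we have $\rho\ge1/l$, so the $p_e$ along it sum to at least 1. The short edges therefore form a forest.

*Step 4: there are no short edges.* Insert a segment of length $dt$ at a point $z$ of an edge $e\subset W_1$. To first order, $R(x,y)$ increases by the squared current through $z$, namely $(u_z(x)-u_z(y))^2$, times $dt$. The domain of integration also grows. Keeping the factor $1/\Lambda$ in (2) fixed, we get
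$$\frac{\partial M}{\partial\ell_e}=B(u_z)+\frac1\Lambda\int_{W_2}R(z,y)\,dy=B(u_z)+\|\psi_z-\bar\psi_2\|^2+\text{const}.$$
Moving the levels changes the edge lengths of $W_1$ freely, subject to their sum. By optimality, $B(u_z)+\|\psi_z-\bar\psi_2\|^2$ is therefore constant on $W_1$. As $z$ tends to a tip, $B(u_z)\to0$ and $r(z)$ tends to the value of $H$ there. By Step 3 and (11), the constant is $\frac13+o(1)$. The same argument applies to $W_2$, so (2) yields
$$v(z)\le B(u_z)\le\tfrac13+o(1)\quad\text{for all }z.\tag{13}$$

Suppose that $z$ lies on a short edge, in a tree $T$ of the forest. By symmetry of $P$ and (7),
$$|u_z'(z')|=|u_{z'}'(z)|\le\rho(z').$$
Apart from its jump, $u_z$ thus varies on $T$ by at most $\sum_{\rm short}p_e=o(1)$. So it equals $o(1)$ on one component of $T\setminus\{z\}$, and $1-o(1)$ on the other.

Let $k_0$ and $k_1$ count the ends of long or pendant edges attached to these two components. Every node has degree at least 4, so $k_0,k_1\ge3$. We also have $k_0+k_1\to\infty$. This is clear if $T$ contains all the nodes. If not, some long edge $f$ leaves $T$. Apply (1) to the function of $\mathcal F$ equal to 1 on $T$ and to 0 at the other nodes. It gives $1\le(1+o(1))(k_0+k_1)\ell_fq_f$, and $q_f=o(1)$.

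An affine function with end values $\alpha,\alpha'$ on an edge of length $\ell$ has squared norm at least $\ell(\alpha^2+\alpha'^2)/6$. A constant $\alpha$ on a pendant edge has squared norm at least $\alpha^2/6$. Applying this to $u_z-\bar u_z$ and minimising over $\bar u_z$, we obtain
$$v(z)\ge\frac{1-o(1)}6\cdot\frac{k_0k_1}{k_0+k_1}\ge\frac12-o(1).$$
This contradicts (13). Hence all inner edges have length $1+o(1)$.

*Step 5: there are two nodes.* Put $\Delta=\sum_{\rm inner}(\ell_e-1)^2+3\sum_{\rm pendant}(\ell_e-\frac13)^2$. There are $n-2+V$ inner edges, so (4) becomes
$$6M=L+2-V+\Delta+6\widehat M.\tag{14}$$
With (10), this gives
$$\Delta+6\widehat M\le V-\tfrac32+o(1),\tag{15}$$
which excludes $V=1$.

Let $\mathsf D$ and $\mathsf A$ be the degree and adjacency matrices of the graph of inner edges, with loops counted twice. For unit lengths, the forms $\int\varphi'^2$ and $\int\varphi^2$ on these edges have matrices $\mathsf D-\mathsf A$ and $(2\mathsf D+\mathsf A)/6$. Let $\mu_2,\dots,\mu_V$ be the eigenvalues of $\mathsf D^{-1}\mathsf A$ other than 1. Let $\theta\ge0$ be its trace, so that $\sum(1-\mu_k)=V-\theta$.

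By (2), $\widehat M$ is at least the trace of the form $\min_c\int(\varphi-c)^2$ relative to $\int\varphi'^2$. By Step 4 and Cauchy–Schwarz,
$$(1+o(1))\,6\widehat M\ge\sum_{k=2}^V\frac{2+\mu_k}{1-\mu_k}\ge\frac{3(V-1)^2}{V-\theta}-(V-1).$$
The right side is at least $\frac{2(V-1)}V(V-\frac32)$. For $V\ge3$ this is at least $\frac43(V-\frac32)$, contradicting (15). So $V=2$, and the same inequalities give $\theta=o(1)$ and $\Delta=o(1)$.

*Step 6: there are no loops.* Since $\theta=o(1)$, the total length $\lambda$ of the loops is $o(n)$. If there is a loop, then $\lambda\ge1-o(1)$. Keep the levels, and reassign them alternately to the two nodes. The new design also needs $a+b-2=n$ points. In (5), $C$ increases and $h$ decreases by $\lambda$. The term $w_1w_2/\Lambda$ is $o(\lambda)$ both before and after the change. So the IMSE decreases, a contradiction. The design is therefore interlaced.

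*Step 7: the levels.* Both the optimal design and $X_n^*$ are interlaced, with $n$ inner edges and $\Delta=o(1)$. For any such design, $h=\frac43+o(1)$ and
$$C=\sum_{\rm inner}\Big(2-\ell_e+\frac{(\ell_e-1)^2}{\ell_e}\Big)=n+o(1).$$
By (5) and (14),
$$6M=L+\frac{\Lambda+4/3}n+\Delta+o(1/n).$$
Cauchy–Schwarz on each wire gives
$$\Delta\ge\frac{(a-b)^2}4\Big(\frac1{a-1/3}+\frac1{b-1/3}\Big)\ge\frac{(a-b)^2}L,$$
and $X_n^*$ attains the last bound up to $o(1/n)$. As $a-b$ has the parity of $n$, optimality forces $|a-b|\le1$. It also shows that the two values of $M$ differ by $o(1/n)$, which is $o(n^{-3})$ for the IMSE.

Finally, fix the pendant lengths. Stationarity requires $2(\ell_e-1)+6\widehat M/(C\ell_e^2)$ to be constant over the inner edges of a wire. Since $\widehat M/C=O(1/n)$, this expression is strictly increasing for $\ell_e$ near 1. The inner edges of a wire thus have equal lengths. ∎

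## 5 On Latin hypercubes, other kernels and higher dimensions

A *midpoint LHS* uses each level $(j-\frac12)/n$ once in each coordinate. These are the designs enumerated in [8]. They were compared there with the axis design on $(n+1)/2$ midpoint levels per coordinate. By (4), the IMSE of the latter in our model is $\frac{2(n+2)}{3(n+1)^2}$, which is less than $\frac2{3n}$.

**Proposition 7.** *For $n\ge7$, every midpoint LHS has IMSE greater than $\frac2{3n}$. The least IMSE of a midpoint LHS is asymptotic to $\frac{11}{12n}$, that is, $\frac{11}8$ times the optimum. For a uniformly random midpoint LHS, $n\,\mathrm{IMSE}\to\frac{11}{12}$ in probability.*

*Proof.* Take $\Lambda=n$. The inner edges form a union of two Hamiltonian paths on $n$ nodes. Let $\lambda_2,\dots,\lambda_n\in(0,8]$ be the nonzero eigenvalues of its combinatorial Laplacian. For $\varphi\in\mathcal F$, both wire averages equal the average over the nodes, and $\int\varphi^2=2\sum_{\rm nodes}\varphi^2-\frac16\|\varphi'\|^2$. So (4) gives
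$$n^2\,\mathrm{IMSE}=\frac{n+2}6+2\sum_{k=2}^n\frac1{\lambda_k}.\tag{16}$$

The degrees $d_j$ sum to $4(n-1)$ and, being integers, satisfy $d_j^2\ge7d_j-12$. Hence $\sum\lambda_k=4(n-1)$ and $\sum\lambda_k^2\ge\sum(d_j^2+d_j)\ge20n-32$. It follows that $\sum(\lambda_k-4)^2\ge4n-16$. On $(0,8]$ we have
$$\frac1\lambda\ge\frac14-\frac{\lambda-4}{16}+\frac{(\lambda-4)^2}{128}.$$
So (16) is at least $\frac{2n}3+\frac{n-4}{16}-\frac16$, which proves the first claim.

Next, close each path into a cycle. This gives a 4-regular multigraph $G$ and does not increase $\sum1/\lambda_k$. Let $\Pi$ be the transition matrix of $G$. Let $\pi_j$ be the $j$-step return probability on the 4-regular tree, for which $\sum_j\pi_j=\frac32$. The tree covers $G$, so $\operatorname{tr}\Pi^j\ge n\pi_j$. Since $1/(1-\mu)\ge\sum_{j<2m}\mu^j$ for $\mu<1$, we get for each fixed $m$
$$\sum_k\frac1{\lambda_k}\ge\frac14\sum_{j<2m}(n\pi_j-1).$$
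Thus $\sum1/\lambda_k\ge(\frac38-o(1))n$, and (16) gives the lower bound $\frac{11}{12}$.

For a random LHS, $G$ is, up to relabelling, a union of two independent uniform Hamiltonian cycles. Friedman [7] proved that its second adjacency eigenvalue is at most $2\sqrt3+o(1)$ with probability tending to one. Every cut of the union of the paths has at least two edges, hence at least half as many as in $G$. By the Cheeger inequalities, the $\lambda_k$ are thus bounded away from zero.

The expected number of cycles of each fixed length is bounded. So the empirical law of the $\lambda_k$ tends to the spectral law of the tree [14], and $\frac1n\sum1/\lambda_k\to\frac38$. ∎

*Example 3.* For $n=9$, every midpoint LHS has IMSE above $0.0758$. The best axis design gives $0.0714$, the design $X_9^*$ gives $0.0696$, and no design goes below $0.0645$.

The leading term of the optimal IMSE depends only on the local behaviour of the kernels.

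**Proposition 8.** *Let $Z_1,Z_2$ be independent centred processes with kernels $k_1,k_2$, and let $\alpha_1,\alpha_2>0$. Assume that:*

- *$E(Z_i(x)-Z_i(x'))^2\sim\alpha_i|x-x'|$, uniformly as $|x-x'|\to0$;*
- *the reproducing kernel Hilbert space of $k_i$ contains $H_0^1(0,1)$, on which $\|f\|_{k_i}^2\le\alpha_i^{-1}\int f'^2+c\int f^2$ for some constant $c$.*

*Then, for simple or ordinary Kriging,*
$$\min_X\mathrm{IMSE}(X)\sim\frac{(\sqrt{\alpha_1}+\sqrt{\alpha_2})^2}{6n},$$
*and axis designs attain this asymptotically.*

This covers the exponential kernels $\sigma_i^2e^{-|x-x'|/\theta_i}$, with $\alpha_i=2\sigma_i^2/\theta_i$.

*Proof.* Linear interpolation on an equispaced axis design has error $(1+o(1))(\frac{\alpha_1}{6a}+\frac{\alpha_2}{6b})$. Taking $a/b\to\sqrt{\alpha_1/\alpha_2}$ gives the upper bound.

For the lower bound, divide $[0,1]$ into $K=\lfloor n^{2/3}\rfloor$ equal cells. Let $b_K$ be the kernel of independent Brownian bridges on these cells. By the Poincaré inequality and Aronszajn's inclusion theorem [2], $k_i-(1-o(1))\alpha_ib_K$ is positive semidefinite. It thus suffices to treat simple Kriging with the kernels $\alpha_ib_K$.

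This amounts to taking Brownian motions of variances $\alpha_i$ and adding to $X$ an axis design on the cell ends. Proposition 2 applies, with wires of lengths $\alpha_i$. All cell ends lie at one node, which we take as $o$. The network has no bridge, and $g\le n+2K$.

Let $\mu$ have density $1/\alpha_i$ on $W_i$, and put $I_o=\int R(o,x)\,\mu(dx)$. Then $\mathrm{IMSE}=I_o-2\langle\bar\psi_1,\bar\psi_2\rangle$. Here $\|\bar\psi_i\|^2$ is the conditional variance of the average of the bridges, so it is at most $\alpha_i/(12K^2)=o(1/n)$.

Let $z\in W_i$ and $t=u_z(o)$. The argument for (9), with $\nu$ replaced by the point mass at $t$, gives $R(o,z)\ge st(1-t)$. On the cell of $z$, the function $u_z$ runs from $0$ to $t$ and from $1$ to $t$, with slope at most $1/s$. Since $t^3+(1-t)^3=1-3t(1-t)$,
$$\frac{R(o,z)}{\alpha_i}+\int(u_z-t)^2d\mu\ \ge\ \frac s{\alpha_i}\Big(t(1-t)+\frac{t^3+(1-t)^3}3\Big)=\frac1{3\alpha_i\rho(z)} .$$
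The left side integrates over $z\in\Gamma$ to $2I_o$. By Cauchy–Schwarz, $6I_o\ge(\sqrt{\alpha_1}+\sqrt{\alpha_2})^2/(n+2K)$. ∎

In the plane, interlacing pays off only once. With a third variable it can be repeated locally, and the gain affects the leading term. Consider the sum of $d$ independent standard Brownian motions on $[0,1]^d$. As in Proposition 1, axis designs have IMSE at least $d^2/(6n+4d-6)$.

**Proposition 9.** *For every $d\ge3$, there are designs with $\mathrm{IMSE}\sim\frac{44}{45}\cdot\frac{d^2}{6n}$.*

*Proof.* Divide each axis into $3k$ blocks of five intervals of length $\ell=1/(15k)$. Group the blocks into $kd$ triples, taking $k$ triples on the axes $i,i+1,i+2$ for each $i$ modulo $d$. Observe the origin and the $3kd$ other block ends on the axes.

In each triple, give the signs $+,-,+,-$ to the four interior levels of each block. Join two of the twelve levels when they have opposite signs and lie on different axes. This graph is connected. For each of the 11 edges of a spanning tree, observe the point having these two coordinates and all others zero. Altogether $n=14kd+1$.

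The twelve unknown values of a triple are then determined up to a multiple of the sign vector. Let $w$ be the piecewise linear interpolant of the signs, vanishing at the block ends. The multiple has conditional variance $1/\|w'\|^2=\ell/42$, and these multiples are conditionally independent across triples. Moreover $\int w^2=5\ell$, and $w$ has zero integral on each block. Adding the Brownian bridges between levels gives
$$\mathrm{IMSE}=kd\Big(\frac{15\ell^2}6+\frac{5\ell^2}{42}\Big)=\frac{44}{45}\cdot\frac{d^2}{6(n-1)}.\qquad∎$$

## 6 Concluding remarks and perspectives

For the additive Brownian kernel in the plane, the advantage of axis designs over midpoint Latin hypercubes, observed in [8] for another kernel, holds at every odd size $n\ge7$. Axis designs are in fact within one run of every competitor. The exact optimum for large $n$ is nevertheless a different object: two axis designs that share no level and leave one zigzag function undetermined. Each of the two can be scattered by the exchanges of [8] without changing the IMSE.

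Our proof gives no explicit threshold in Proposition 6, and we do not claim that $44/45$ is the best constant in Proposition 9. The lower bounds rely on the network representation, so they do not cover differentiable fields. Whether axis designs are asymptotically optimal in the plane for the Matérn 5/2 kernel remains open.
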